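\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Worst-Case Convergence Rate of Products of Random Matrices in Acyclic Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\maketitle

\begin{abstract}
An acyclic fork-join network that serves $k$ customers is described by a $(\max,+)$ product $A_k$ of random matrices, and $A_k/k$ is known to converge. We determine how slow the convergence can be when the service times at each node are i.i.d.\ with a given mean and a given bound on the variance, while different nodes may be dependent. For every network, every finite entry and every $k$, the largest mean deviation of $A_k$ from its deterministic counterpart equals, up to a universal factor, the value of an explicit concave program. For i.i.d.\ matrices, the largest mean completion time is $k\gamma+\Gamma\sqrt{k/2}$ plus an explicitly bounded remainder, where $\gamma$ is the cycle time and $\Gamma$ is a parameter of the paths between bottlenecks. The remainder is negligible against $\Gamma\sqrt{k}$ when first $k$, and then the ratio of $\Gamma$ to the largest standard deviation, tends to infinity.
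\\

\textit{Key-Words:} $(\max,+)$-algebra, product of random matrices, acyclic fork-join networks, cycle time, rate of convergence, mean-variance bounds
\end{abstract}

\section{Introduction}

The departure epochs of customer $k$ in an acyclic fork-join network are determined by a $(\max,+)$ product $A_k$ of $k$ random matrices. Krivulin \cite{K01} studied the limit of $A_k/k$ for i.i.d.\ service times and, for finite variances, enclosed it between two explicit matrices. The cycle time $\gamma$, which is the largest entry of the limit, is now known to equal the largest mean service time \cite{KN01,K09}; see \cite{BCOQ,Mer08} for the general theory of reducible products. Our subject is the distance to the limit after $k$ customers, and its dependence on the network.

We keep the hypotheses of \cite{K01}: service times are i.i.d.\ at each node, variances are finite, and independence between nodes is not required. Given the means and bounds on the variances, we look for the worst joint law. Theorem~\ref{T-ALL} finds the largest mean deviation of each finite entry of $A_k$ from its deterministic value, up to a factor that depends neither on the network, nor on the moments, nor on $k$. Theorem~\ref{T-HEAVY} does the same under a moment of order between one and two. Theorem~\ref{T-SHARP} gives the coefficient of $\sqrt{k}$ in the worst mean completion time. For i.i.d.\ matrices it is $\Gamma/\sqrt2$, where $\Gamma$ is defined in (\ref{E-GAMMA}), with a relative error that vanishes as $\Gamma$ becomes large compared with each standard deviation. The extremal laws depend on $k$ and make the nodes dependent. The upper bounds also cover independent nodes, but we do not claim that they are sharp for that subclass.

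The closest earlier estimate is due to Krivulin and Nevzorov \cite{KN01}. For tandem queues, with dependence between nodes allowed, they bound the excess of the mean completion time over $k\gamma$ by $O(\sqrt{k})$. For $n$ nodes with equal means and variance $\sigma^2$, their coefficient can be as large as about $18(n-1)\sigma$. We show that the correct coefficient for a long tandem is asymptotic to $n\sigma/\sqrt2$, and we treat all topologies. Results on independent and identically distributed nodes, such as the Brownian limit of Glynn and Whitt \cite{GW91} and the recent two-sided last passage estimates of Baslingker, Spivak and Vir\'ag \cite{BSV26}, concern a different class of laws.

For one customer, our problem is that of bounding the duration of a project from marginal information \cite{MN79,BM95,BNT04,NST09,EC10}. From this literature we borrow the idea of expressing a bound through the probabilities that nodes lie on the longest path. Applied directly to the array of all service times (compare \cite{Mei26}), such bounds ignore independence between customers, and their excess over $k\gamma$ can be linear in $k$. We exploit this independence through the inequalities of Kingman \cite{Kin62} and of Gumbel, Hartley and David \cite{Gum54,HD54}. Our lower bounds use one exceptionally large customer, a mechanism familiar from heavy-tailed networks \cite{BF04}.

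\section{Queueing Model and Algebraic Representation}

The network has $n$ single-server nodes with infinite buffers, joined by the arcs of an acyclic graph. Let $p$ be the largest number of arcs in a path; a single node also counts as a path. If $\tau_{vk}\geq0$ is the service time of customer $k$ at node $v$, the departure epochs satisfy
$$
x_v(k)=\tau_{vk}+\max\Big(x_v(k-1),\max_{u\to v}x_u(k)\Big),\qquad x_v(0)=0.
$$

Write $\oplus$ for maximum, $\otimes$ for addition and $\varepsilon$ for $-\infty$. Let the matrix $G$ have entry $0$ for each arc and $\varepsilon$ elsewhere, and let ${\cal T}_k={\rm diag}(\tau_{1k},\ldots,\tau_{nk})$, with $\varepsilon$ off the diagonal. Then, as in \cite{K01},
$$
\bm{x}(k)=A(k)\otimes\bm{x}(k-1),\qquad
A(k)=\bigoplus_{j=0}^{p}({\cal T}_k\otimes G^T)^j\otimes{\cal T}_k .
$$
We put $A_k=A(k)\otimes\cdots\otimes A(1)$. Its largest entry $L_k=\|A_k\|$ is the completion time of $k$ customers.

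A \emph{staircase} consists of a path $\pi=(v_1,\ldots,v_m)$ and integers $1=j_0\leq j_1\leq\cdots\leq j_m=k$. It assigns to $v_i$ the interval of customers $I_{v_i}=\{j_{i-1},\ldots,j_i\}$, so that $\sum_{v\in\pi}(|I_v|-1)=k-1$. Its weight is
$$
\sum_{v\in\pi}\sum_{j\in I_v}\tau_{vj}.
$$
Expansion of the product shows that entry $(i,l)$ of $A_k^T$ is the largest weight of a staircase whose path leads from $i$ to $l$. Hence $L_k$ is the largest weight of any staircase.

Let $V_{il}$ be the set of nodes on paths from $i$ to $l$. If it is empty, the entry is $\varepsilon$. Otherwise, every staircase within $V_{il}$ can be prolonged to one from $i$ to $l$ without loss of weight, and so the entry equals $L_k$ for the subnetwork induced by $V_{il}$. All results on $L_k$ therefore apply to each finite entry of $A_k$.

Fix positive numbers $\mu_v$ and $\sigma_v$. Denote by $\C$ the class of joint laws of nonnegative service times such that, for each $v$, the variables $\tau_{v1},\tau_{v2},\ldots$ are i.i.d.\ with mean $\mu_v$ and variance at most $\sigma_v^2$. Denote by $\C_0$ the subclass in which the matrices ${\cal T}_1,{\cal T}_2,\ldots$ are i.i.d. We use the notation
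$$
\xi_{vj}=\tau_{vj}-\mu_v,\quad
S_v(I)=\sum_{j\in I}\xi_{vj},\quad
\mu(\pi)=\sum_{v\in\pi}\mu_v,\quad
\gamma=\max_v\mu_v .
$$

When all service times equal their means, $L_k$ takes the value
$$
d_k=\max_\pi\Big\{\mu(\pi)+(k-1)\max_{v\in\pi}\mu_v\Big\},
\qquad k\gamma\leq d_k\leq(k+p)\gamma .
$$
By convexity $\E L_k\geq d_k$, whence
\begin{equation}\label{E-ABS}
\E(L_k-d_k)^+\leq\E|L_k-d_k|\leq2\,\E(L_k-d_k)^+ .
\end{equation}
Throughout, $\E[X;B]$ means $\E[X\ind_B]$, and ties are broken by a fixed rule.

\section{Maximal Inequalities for a Single Node}

In this section $\xi_1,\xi_2,\ldots$ are i.i.d.\ with mean zero and variance at most $\sigma^2$, and $S(I)=\sum_{j\in I}\xi_j$. Kingman's inequality \cite{Kin62} states that, for $\lambda>0$,
\begin{equation}\label{E-KING}
\E\sup_{j\geq0}(\xi_1+\cdots+\xi_j-\lambda j)\leq\frac{\sigma^2}{2\lambda}.
\end{equation}
The random intervals and events below may depend on the sequence in any way.

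\begin{lemma}\label{L-INT}
Let $X(\lambda)$ be the maximum of $S(I)-\lambda N$ over $0\leq N\leq k$ and all intervals $I\subset\{1,\ldots,N\}$, including the empty one. Then $\E X(\lambda)\leq2\sigma^2/\lambda$. If $N$ and $I\subset\{1,\ldots,N\}$ are random, then
$$
\E S(I)\leq\sigma\sqrt{8\,\E N}.
$$
\end{lemma}

\begin{proof}
Put $S_j=\xi_1+\cdots+\xi_j$. For $I=\{i+1,\ldots,j\}$ with $i\leq j\leq N$,
$$
S(I)-\lambda N\leq(S_j-\lambda j/2)+(-S_i-\lambda i/2).
$$
Two applications of (\ref{E-KING}) give the first claim. Hence $\E S(I)\leq\lambda\E N+2\sigma^2/\lambda$, and we minimize over $\lambda$.
\end{proof}

The next lemma is the argument of \cite{Gum54,HD54}, restricted to an event.

\begin{lemma}\label{L-MAX}
Let $M$ be the maximum of $k$ nonnegative i.i.d.\ variables with second moment at most $s^2$. For an event $B$ of probability $x$, and for $t\geq0$,
$$
\E[M;B]\leq s\sqrt{\frac{k+1}{2}}\sqrt{2x-x^2},\qquad
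\E(M-t)^+\leq\sqrt{t^2+\frac{k+1}{2}s^2}-t .
$$
\end{lemma}

\begin{proof}
Let $\chi$ be the quantile function of one variable, and $u_x=(1-x)^{1/k}$. By the Cauchy--Schwarz inequality,
$$
\E[M;B]\leq\int_{u_x}^1\chi(u)ku^{k-1}\,du
\leq sk\sqrt{\frac{1-u_x^{2k-1}}{2k-1}} .
$$
Since $u_x^{2k-1}\geq(1-x)^2$ and $k^2/(2k-1)\leq(k+1)/2$, the first bound follows. Taking $B=\{M>t\}$ and $c=s\sqrt{(k+1)/2}$, we obtain
\[
\E(M-t)^+\leq c\sqrt{1-(1-x)^2}+t(1-x)-t\leq\sqrt{c^2+t^2}-t.\qedhere
\]
\end{proof}

Once the largest summand is removed and length is penalized, interval sums have a cubic tail, although only two moments are assumed.

\begin{lemma}\label{L-TRIM}
Let $\lambda>0$, $M=\max_{j\leq k}\xi_j^+$ and
$$
Y=\max_I\big(S(I)-\lambda(|I|-1)-M\big)^+,
$$
where $I$ runs over the nonempty intervals of $\{1,\ldots,k\}$. For $u>0$ and an event $B$ of probability $x$,
$$
\Prob(Y>u)\leq\frac{27k\sigma^4}{8\lambda u^3},\qquad
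\E[Y;B]\leq\frac94\Big(\frac{k\sigma^4}{\lambda}\Big)^{1/3}x^{2/3}.
$$
\end{lemma}

\begin{proof}
Put $a=2u/3$ and $W_0=0$. If $W_{j-1}+\xi_j>a$, call $j$ a reset and set $W_j=0$. Otherwise set $W_j=(W_{j-1}+\xi_j)^+$. In both cases
$$
W_j^2+a^2\ind\{j\text{ is a reset}\}\leq(W_{j-1}+\xi_j)^2 .
$$
Taking expectations and summing shows that the mean number of resets up to $k$ is at most $k\sigma^2/a^2$.

An interval $I=\{i,\ldots,l\}$ without resets has $S(I)\leq W_l-W_{i-1}\leq a$. If $I$ contains a reset, splitting it at the first one, $j$, gives
$$
S(I)-\lambda(|I|-1)\leq a+M+V_j,\qquad
V_j=\sup_{l\geq j}\sum_{r=j+1}^{l}(\xi_r-\lambda).
$$
Thus $Y>u$ requires $V_j>u/3$ at some reset $j$. The variable $V_j$ is independent of $\xi_1,\ldots,\xi_j$, and (\ref{E-KING}) gives $\Prob(V_j>u/3)\leq3\sigma^2/(2\lambda u)$. Multiplying by $k\sigma^2/a^2$ proves the first bound. The second follows from $\int_0^\infty\min(x,cu^{-3})\,du=\frac32c^{1/3}x^{2/3}$.
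\end{proof}

\section{Routes and Bounds on the Matrix Product}

Fix $k\geq1$ and $t\geq0$. A \emph{route} $\omega=(\pi,g,h)$ is a path with two distinguished nodes, where $g$ precedes or equals $h$. Its \emph{segment} is the part of $\pi$ from $g$ to $h$ inclusive, and its length is
$$
w(\omega)=\mu(\pi)+(k-1)\frac{\mu_g+\mu_h}{2}\leq d_k .
$$

Let $q=(q_\omega)$ be nonnegative masses on routes with total at most one. Write $z_v$ for the mass of the routes whose path contains $v$, and $y_v$ for the mass of those whose segment contains $v$. With $\phi_v(z)=\min(\mu_v,\sigma_v\sqrt z)$, define
$$
F_1(q)=\sum_v\phi_v(z_v),\qquad
F_2(q)=k\sum_v\phi_v(y_v/k),
$$
$$
\Delta(q)=\sum_\omega q_\omega\big(d_k+t-w(\omega)\big),
$$
and
\begin{equation}\label{E-THETA}
\Theta_k(t)=\max_q\{F_1(q)+F_2(q)-\Delta(q)\}.
\end{equation}

This is a concave program. It can be written without enumerating routes. Indeed, a route is a path through three copies of the graph, which hold the nodes before, within and after the segment, and $z_v$, $y_v$, $\Delta$ are linear in the corresponding flow. For $0\leq\theta\leq1$ we have
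\begin{equation}\label{E-SCALE}
F_i(\theta q)\geq\sqrt\theta\,F_i(q)\quad(i=1,2),\qquad
\Delta(\theta q)=\theta\Delta(q).
\end{equation}

\begin{lemma}\label{L-UP}
For each law in $\C$ there exists $q$ such that
$$
\E(L_k-d_k-t)^+\leq2F_1(q)+4F_2(q)-\Delta(q).
$$
\end{lemma}

\begin{proof}
Take a staircase of maximal weight, with path $\pi=(v_1,\ldots,v_m)$, and let $b$ be a node of largest mean on $\pi$. Write $\Prob'$ and $\E'$ for conditioning on all service times. By additional randomization, choose a node $c\in\pi$ with
$$
\Prob'(c=v)=\frac{|I_v|-1}{k-1};
$$
for $k=1$ put $c=b$. Let $\Omega$ be the route with path $\pi$ whose segment has ends $b$ and $c$. Since $\mu_c\leq\mu_b$,
$$
\sum_{v\in\pi}\mu_v|I_v|=\mu(\pi)+(k-1)\E'\mu_c\leq\E'w(\Omega).
$$
Set $B=\{L_k>d_k+t\}$ and $q_\omega=\Prob(B,\,\Omega=\omega)$. Then
\begin{equation}\label{E-SPLIT}
\E(L_k-d_k-t)^+\leq\sum_v\E[S_v(I_v);B,\,v\in\pi]-\Delta(q).
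\end{equation}

Fix $v$. Split the event $B\cap\{v\in\pi\}$, of probability $z_v$, into $B_1$, where $v$ precedes or equals $b$, and $B_2$, where $v$ follows $b$. Put
$$
N=(k-1)\Prob'(v\text{ lies in the segment of }\Omega),
$$
so that $\E[N;B_1]+\E[N;B_2]\leq ky_v$.

If $v=v_i$ precedes $b$, it lies in the segment exactly when $c$ is one of $v_1,\ldots,v_i$. Hence $N=j_i-1$. If $v=b$, then $N=k-1$. If $v=v_i$ follows $b$, then likewise $N=k-j_{i-1}$. Consequently,
\begin{align*}
I_v\setminus\{1\}&\subset\{2,\ldots,N+1\}&&\text{on }B_1,\\
I_v\setminus\{k\}&\subset\{k-N,\ldots,k-1\}&&\text{on }B_2 .
\end{align*}

Apply Lemma~\ref{L-INT} to $\xi_{v2},\ldots,\xi_{vk}$ and to $\xi_{v,k-1},\ldots,\xi_{v1}$, taking $N=0$ and the empty interval outside the respective event. The two shortened intervals together contribute to (\ref{E-SPLIT}) at most
$$
\sigma_v\sqrt{8\E[N;B_1]}+\sigma_v\sqrt{8\E[N;B_2]}\leq4\sigma_v\sqrt{ky_v}.
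$$
They also contribute at most $k\mu_v$, because $B_1$ and $B_2$ are disjoint and $S_v(I)\leq\sum_{j\leq k}\tau_{vj}$. Their contribution is therefore at most $4k\phi_v(y_v/k)$.

The remaining terms are $\E[\xi_{v1};B_1,\,1\in I_v]$ and $\E[\xi_{vk};B_2,\,k\in I_v]$. Each is at most $\mu_v$ and, by the Cauchy--Schwarz inequality, at most $\sigma_v\sqrt{z_v}$. Summation over $v$ completes the proof.
\end{proof}

Both $F_1$ and $F_2$ can be realized by i.i.d.\ matrices.

\begin{lemma}\label{L-LOW}
Let $R=\sup_{\C_0}\E(L_k-d_k-t)^+$. If the total mass of $q$ is at most $\theta<1$, then
$$
2R\geq(1-\theta)F_1(q)-2\Delta(q),\qquad
\frac{R}{1-\theta}\geq(1-\theta)F_2(q)-\Delta(q).
$$
\end{lemma}

\begin{proof}
With an event $B$ of probability $x>0$, associate the service time
\begin{equation}\label{E-TWO}
\mu_v+\phi_v(x)\big(\ind_B/x-1\big).
\end{equation}
It is nonnegative, has mean $\mu_v$, and has variance $\phi_v(x)^2(1-x)/x\leq\sigma_v^2$. For $x=0$ use the constant $\mu_v$.

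For the first inequality, mark the customers independently. A customer gets the mark $\omega$ with probability $q_\omega$, and otherwise stays unmarked. Define $\tau_{vj}$ by (\ref{E-TWO}) from the event that customer $j$ has a mark whose path contains $v$. This law belongs to $\C_0$. On that event $\xi_{vj}$ equals $\beta_v=\phi_v(z_v)(1/z_v-1)\geq0$.

Given a route $\omega$, let $b$ be a node of largest mean on its path, and take the staircase on this path with $I_b=\{1,\ldots,k\}$. Conditionally on customer $1$ having the mark $\omega$, its mean weight is at least $w(\omega)$ plus the sum of $\beta_v$ over the nodes up to and including $b$. Conditionally on customer $k$ having this mark, the same holds with the nodes from $b$ onwards. Each statement gives a lower bound on $R$, and their sum is
$$
2R\geq\sum_vz_v\beta_v-2\Delta(q)\geq(1-\theta)F_1(q)-2\Delta(q),
$$
where nodes with $z_v=0$ are omitted.

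For the second inequality, assign the mark $\omega$ with probability $q_\omega/k$. Define $\tau_{vj}$ from the event that customer $j$ has a mark whose segment contains $v$, and write $\psi_v=\phi_v(y_v/k)$. The event that $j$ is the only marked customer among the first $k$, with mark $\omega=(\pi,g,h)$, has probability $\rho q_\omega/k$, where
$$
\rho=\Big(1-\frac1k\sum_\omega q_\omega\Big)^{k-1}\geq1-\theta .
$$
On this event, follow $\pi$ to $g$ with customer $1$, stay at $g$ until customer $j$, cross the segment with customer $j$, stay at $h$ until customer $k$, and finish the path. This staircase has weight at least
$$
\mu(\pi)+(j-1)\mu_g+(k-j)\mu_h
+\sum_{v\text{ in the segment}}\frac{k\psi_v}{y_v}-k\sum_{v\in\pi}\psi_v .
$$
The average of the first three terms over $j$ is $w(\omega)$. Summing over these disjoint events gives
$$
R\geq\rho\Big(k\sum_v\psi_v(1-z_v)-\Delta(q)\Big)
\geq\rho\big((1-\theta)F_2(q)-\Delta(q)\big).
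$$
Finally, $R/(1-\theta)\geq R/\rho$ because $R\geq0$.
\end{proof}

\section{Bottleneck Paths and Extreme Service Times}

Call $v$ a \emph{bottleneck} if $\mu_v=\gamma$. A \emph{core path} begins and ends at bottlenecks, possibly the same one. The \emph{core} $K$ is the set of nodes on core paths. In this section $q$ is a probability distribution on core paths, and $z_v$ is the probability that the path contains $v$. Define
\begin{equation}\label{E-GAMMA}
\Gamma=\max_q\sum_{v\in K}\sigma_v\sqrt{z_v},\qquad
\Gamma_*=\max_q\sum_{v\in K}\sigma_v\sqrt{2z_v-z_v^2},
\end{equation}
and $\bar\sigma=\max_{v\in K}\sigma_v$. Clearly $\bar\sigma\leq\Gamma\leq\Gamma_*\leq\sqrt2\,\Gamma$.

At either maximum, $z_v>0$ for all $v\in K$. Otherwise, moving a small mass $\theta$ to a path through $v$ would gain at least $\sigma_v\sqrt\theta$ and lose $O(\theta)$. Choosing a node with probability proportional to $\sigma_v^2$, and then a core path through it, shows that $\Gamma^2\geq\sum_{v\in K}\sigma_v^2$.

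If all means are equal, put $c_0=p\gamma$. Otherwise put
$$
c_0=(p+2)\gamma+\frac{4n}{\delta}\sum_v\sigma_v^2,\qquad
\delta=\gamma-\max\{\mu_v:\mu_v<\gamma\}.
$$
We compare the product of $k$ matrices with a single longest path,
$$
Z=\max_{\pi\text{ core}}\sum_{v\in\pi}M_v,\qquad M_v=\max_{j\leq k}\xi_{vj}^+ .
$$

\begin{lemma}\label{L-RED}
For every law in $\C$ and every $k\geq1$,
$$
\E(L_k-k\gamma-Z)^+\leq4\sqrt k\,\bar\sigma^{1/4}\Gamma^{3/4}+c_0 .
$$
\end{lemma}

\begin{proof}
Take a staircase of maximal weight. Let $\pi'$ be the part of its path from the first bottleneck $g$ to the last bottleneck $h$, or the empty set if there is none. We first show that
\begin{equation}\label{E-CORE}
L_k\leq k\gamma+X+\sum_{v\in\pi'}S_v(I_v),\qquad X\geq0,\quad\E X\leq c_0 .
\end{equation}
For equal means, $X=p\gamma$ will do.

For unequal means, put $s_1=\min I_g$ and $s_2=\max I_h$. If $\pi'$ is empty, put $s_1=s_2=k$ and regard all nodes as preceding $\pi'$. The nodes before $\pi'$ have $I_v\subset\{1,\ldots,s_1\}$, and their values $|I_v|-1$ add up to $s_1-1$. The nodes after $\pi'$ have $I_v\subset\{s_2,\ldots,k\}$, and their values add up to $k-s_2$. Therefore
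$$
\sum_v\mu_v|I_v|\leq(k+p)\gamma-\delta(s_1-1)-\delta(k-s_2).
$$
Let $X_v$ and $X_v'$ be the variables $X(\delta/n)$ of Lemma~\ref{L-INT} for $\xi_{v1},\ldots,\xi_{vk}$ and for the reversed sequence. The sum of $S_v(I_v)$ over the nodes outside $\pi'$ is at most
$$
\sum_v(X_v+X_v')+\delta s_1+\delta(k-s_2+1).
$$
Thus (\ref{E-CORE}) holds with $X=p\gamma+2\delta+\sum_v(X_v+X_v')$.

Now let $Y_v$ be the variable of Lemma~\ref{L-TRIM} at node $v$. Then
$$
\sum_{v\in\pi'}S_v(I_v)\leq Z+\lambda k+\sum_{v\in\pi'}Y_v .
$$
The probabilities $z_v=\Prob(v\in\pi')$ satisfy $\sum_v\sigma_v\sqrt{z_v}\leq\Gamma$, and so
$$
\E\sum_{v\in\pi'}Y_v
\leq\frac94\Big(\frac k\lambda\Big)^{1/3}\sum_{v\in K}(\sigma_v\sqrt{z_v})^{4/3}
\leq\frac94\Big(\frac{k\bar\sigma}{\lambda}\Big)^{1/3}\Gamma .
$$
The choice $\lambda=\bar\sigma^{1/4}\Gamma^{3/4}/\sqrt k$ proves the claim, with $13/4$ in place of $4$.
\end{proof}

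To bound $Z$ for i.i.d.\ matrices, we cover the core by sets that meet each core path at most once. This is a weighted form of the usual partition of an ordered set into antichains.

\begin{lemma}\label{L-Z}
For a law in $\C$, we have $\E Z\leq\Gamma_*\sqrt{(k+1)/2}$. For a law in $\C_0$ and $t\geq0$, we have
$$
\E(Z-t)^+\leq\sqrt{t^2+(k+1)\Gamma^2/2}-t .
$$
\end{lemma}

\begin{proof}
If $\pi$ attains the maximum in $Z$, then $\E Z=\sum_v\E[M_v;v\in\pi]$. The first claim follows from Lemma~\ref{L-MAX}.

For the second, let $q$ attain $\Gamma$, and put $a_v=\sigma_v/(\Gamma\sqrt{z_v})$ for $v\in K$. The derivative of the objective in the direction of any core path $\pi$ is nonpositive:
$$
\sum_{v\in K}\frac{\sigma_v}{2\sqrt{z_v}}\big(\ind\{v\in\pi\}-z_v\big)\leq0 .
$$
Hence $\sum_{v\in\pi}a_v\leq1$. By definition, we also have $\sum_{v\in K}\sigma_v^2/a_v=\Gamma^2$.

For $v\in K$, let $e_v$ be the largest sum of the weights $a_u$ along a path from a bottleneck to $v$. Every such path extends to a core path, so $a_v\leq e_v\leq1$. For each arc $(u,v)$ of a core path, $e_u\leq e_v-a_v$. The intervals $\Lambda_v=(e_v-a_v,e_v]\subset(0,1]$ are thus disjoint along any core path. It follows that
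$$
Z\leq\int_0^1\max_{j\leq k}\eta_j(x)\,dx,\qquad
\eta_j(x)=\max_{v:\,x\in\Lambda_v}\frac{\xi_{vj}^+}{a_v},
$$
where an empty maximum is zero.

For a law in $\C_0$, the variables $\eta_1(x),\ldots,\eta_k(x)$ are i.i.d. Their second moment is at most $s^2(x)=\sum_{v:\,x\in\Lambda_v}\sigma_v^2/a_v^2$, and $\int_0^1s^2(x)\,dx=\Gamma^2$. Convexity of the positive part, Lemma~\ref{L-MAX} and concavity of the square root give
\[
\E(Z-t)^+\leq\int_0^1\sqrt{t^2+\tfrac{k+1}{2}s^2(x)}\,dx-t
\leq\sqrt{t^2+\tfrac{k+1}{2}\Gamma^2}-t.\qedhere
\]
\end{proof}

The following constructions match these bounds.

\begin{lemma}\label{L-EXT}
Suppose that $k\geq2\sigma_v^2/\mu_v^2$ for all $v\in K$. Then, for $t\geq0$,
\begin{align*}
\sup_{\C_0}\E(L_k-k\gamma-t)^+&\geq\sqrt{t^2+k\Gamma^2/2}-t-\bar\sigma\sqrt{2k},\\
\sup_{\C_0}\E L_k&\geq k\gamma+\Gamma\sqrt{k/2}-\bar\sigma\sqrt{2k},\\
\sup_{\C}\E L_k&\geq k\gamma+\Gamma_*\sqrt{k/2}-\bar\sigma\sqrt{2k}.
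\end{align*}
\end{lemma}

\begin{proof}
We take $\tau_{vj}=\mu_v$ outside the core. In the core we take
$$
\tau_{vj}=(\mu_v-\E\zeta_{vj})+\zeta_{vj},
$$
where $\zeta_{vj}\geq0$, $\E\zeta_{vj}^2=\sigma_v^2$ and $\E\zeta_{vj}\leq\sigma_v\sqrt{2/k}$. By the condition on $k$, both summands are nonnegative. Given a core path $\pi$ and a customer $J\leq k$, consider the staircase that crosses every arc of $\pi$ with customer $J$. It includes at least $k$ service times at bottlenecks, and so
\begin{equation}\label{E-BIG}
L_k\geq k\gamma-\bar\sigma\sqrt{2k}+\sum_{v\in\pi}\zeta_{vJ}.
\end{equation}

For $0<x\leq1$, put $u_x=(1-x)^{1/k}$ and $f_x(u)=c_xu^{k-1}\ind\{u>u_x\}$, where
$$
c_x^{-2}=\int_{u_x}^1u^{2k-2}\,du\geq\int_{u_x}^1u^{2k-1}\,du=\frac{2x-x^2}{2k}.
$$
Then $\int_0^1f_x^2=1$ and $\int_0^1f_x=c_xx/k\leq\sqrt{2/k}$. The maximum $U^*$ of $k$ independent uniform variables on $(0,1)$ satisfies
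\begin{equation}\label{E-F}
\Prob(U^*>u_x)=x,\qquad
\E f_x(U^*)=k/c_x\geq\sqrt{k/2}\,\sqrt{2x-x^2}.
\end{equation}

Let $q$ attain $\Gamma$. Give each customer $j$ a uniform variable $U_j$ and a path $\pi_j$ with law $q$, all independent, and set
$$
\zeta_{vj}=\sigma_vz_v^{-1/2}f_x(U_j)\ind\{v\in\pi_j\}.
$$
This defines a law in $\C_0$. Let $J\leq k$ be the customer with the largest $U_j$. The path $\pi_J$ has law $q$ and is independent of $U_J$. By (\ref{E-BIG}) and (\ref{E-F}),
$$
\E[L_k-k\gamma-t;\,U_J>u_x]\geq\Gamma\sqrt{k/2}\,\sqrt{2x-x^2}-tx-\bar\sigma\sqrt{2k}.
$$
The choice $1-x=t/\sqrt{t^2+k\Gamma^2/2}$ gives the first inequality. The choice $t=0$, $x=1$ gives the second.

For the third, let $q$ attain $\Gamma_*$. Draw one path $\pi$ with law $q$, and an independent $J$ uniform on $\{1,\ldots,k\}$. Given these, draw $(U_{v1},\ldots,U_{vk})$ for each $v\in K$ from the law of independent uniform variables conditioned as follows: the maximum has index $J$, and it exceeds $u_{z_v}$ if and only if $v\in\pi$.

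For independent uniform variables, the index and the value of the maximum are independent. Together with (\ref{E-F}), this shows that $U_{v1},\ldots,U_{vk}$ are unconditionally independent and uniform for each $v$. Extend each sequence independently beyond $k$, and set $\zeta_{vj}=\sigma_vf_{z_v}(U_{vj})$. The resulting law belongs to $\C$. Since $\zeta_{vJ}=0$ for $v\notin\pi$, the last sum in (\ref{E-BIG}) has mean at least $\Gamma_*\sqrt{k/2}$.
\end{proof}

\section{Evaluation of the Rate of Convergence}

The first main result holds without any restriction on the network or on the number of customers.

\begin{theorem}\label{T-ALL}
For every acyclic network, all positive $\mu_v$ and $\sigma_v$, and all $k\geq1$ and $t\geq0$, the quantity (\ref{E-THETA}) satisfies
$$
\frac{\Theta_k(t)}{12}
\leq\sup_{\C_0}\E(L_k-d_k-t)^+
\leq\sup_{\C}\E(L_k-d_k-t)^+
\leq16\,\Theta_k(t).
$$
In particular, with the supremum taken over either class,
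$$
\frac{\Theta_k(0)}{12}\leq\sup\E|L_k-d_k|\leq32\,\Theta_k(0).
$$
The same holds for each finite entry $(i,l)$ of $A_k^T$, with $d_k$ and $\Theta_k$ computed in the subnetwork $V_{il}$.
\end{theorem}

\begin{proof}
Write $F=F_1+F_2$. By Lemma~\ref{L-UP} and (\ref{E-SCALE}),
$$
\E(L_k-d_k-t)^+\leq4F(q)-\Delta(q)
\leq16\big(F(q/16)-\Delta(q/16)\big)\leq16\,\Theta_k(t).
$$
For the lower bound, let $q$ attain (\ref{E-THETA}). Apply Lemma~\ref{L-LOW} to $\theta q$ with $\theta=0.09$, and add the two inequalities. By (\ref{E-SCALE}),
$$
3.1R\geq0.91\cdot0.3\,F(q)-0.27\,\Delta(q)\geq0.27\,\Theta_k(t),
$$
whence $R\geq\Theta_k(t)/12$. The second statement follows from (\ref{E-ABS}), and the third from the reduction to subnetworks.
\end{proof}

Since $\Theta_k(0)\leq(1+\sqrt k)\sum_v\sigma_v$, entry $(i,l)$ of $A_k^T/k$ converges in mean to $\max_{v\in V_{il}}\mu_v$. This recovers the exact limit matrix, for which the upper bound of \cite{K01} is $\E\max_{v\in V_{il}}\tau_{v1}$.

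As an example with unequal means, take a tandem of $n\geq2$ nodes with $\mu_1=\gamma$, all other means equal to $\gamma-\delta$, and $\sigma_v=\sigma\leq\gamma-\delta$. Let $y$ be the mass of the routes whose segment is not the first node alone. These routes have length at most $d_k-(k-1)\delta/2$, with equality when the segment is the whole tandem. Hence
$$
\Theta_k(0)=n\sigma+\sigma\sqrt k+
\max_{0\leq y\leq1}\Big\{(n-1)\sigma\sqrt{ky}-\frac{(k-1)\delta y}{2}\Big\}.
$$
The worst mean deviation is thus of order
$$
n\sigma+\sigma\sqrt k+\min\big(n\sigma\sqrt k,\;n^2\sigma^2/\delta\big),
$$
uniformly in all these parameters.

Finite variance can be replaced by a weaker moment condition.

\begin{theorem}\label{T-HEAVY}
Let $1<\alpha<2$. Replace the variance condition in $\C$ and $\C_0$ by $\E|\xi_{v1}|^\alpha\leq\sigma_v^\alpha$, and put $\phi_v(z)=\min(\mu_v,\sigma_vz^{1-1/\alpha})$. Then Theorem~\ref{T-ALL} holds with $40$, $25$, $50$ in place of $12$, $16$, $32$.
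\end{theorem}

\begin{proof}
Relations (\ref{E-SCALE}) remain valid. In Lemma~\ref{L-UP}, H\"older's inequality bounds the terms of customers $1$ and $k$ as before. The shortened intervals are empty if $y_v=0$. Otherwise put $u=\sigma_v(k/y_v)^{1/\alpha}$, and split $\xi_{vj}=\xi_j'+\xi_j''$ into the centred versions of $\xi_{vj}\ind\{|\xi_{vj}|>u\}$ and $\xi_{vj}\ind\{|\xi_{vj}|\leq u\}$. Then
$$
\E(\xi_j')^+=\tfrac12\E|\xi_j'|\leq\sigma_v^\alpha u^{1-\alpha},\qquad
\E(\xi_j'')^2\leq\sigma_v^\alpha u^{2-\alpha}.
$$
Bound the first part termwise and the second by Lemma~\ref{L-INT}. The shortened intervals contribute at most
$$
k\sigma_v^\alpha u^{1-\alpha}+4\sqrt{\sigma_v^\alpha u^{2-\alpha}ky_v}
=5k\sigma_v(y_v/k)^{1-1/\alpha},
$$
and still at most $k\mu_v$. Lemma~\ref{L-UP} therefore holds with $5$ in place of $4$, which gives the constant $25$.

For the lower bound, replace $\phi_v$ by $\phi_v/2$ in (\ref{E-TWO}). The central moment of order $\alpha$ is then at most $2^{-\alpha}\phi_v(x)^\alpha(x^{1-\alpha}+1)\leq\sigma_v^\alpha$. Lemma~\ref{L-LOW} holds with $F_i/2$ in place of $F_i$. With $\theta=0.0256$, it gives $3.03R\geq0.0768\,\Theta_k(t)$, so $R\geq\Theta_k(t)/40$.
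\end{proof}

We return to finite variances and identify the leading constant.

\begin{theorem}\label{T-SHARP}
Suppose that $k\geq2\sigma_v^2/\mu_v^2$ for all $v\in K$, and put
$$
r_k=4\sqrt k\,\bar\sigma^{1/4}\Gamma^{3/4}+\Gamma/\sqrt k+c_0 .
$$
Then
$$
\Big|\sup_{\C_0}\E L_k-k\gamma-\Gamma\sqrt{k/2}\Big|\leq r_k,\qquad
\Big|\sup_{\C}\E L_k-k\gamma-\Gamma_*\sqrt{k/2}\Big|\leq r_k,
$$
and, for every $t\geq0$,
$$
\Big|\sup_{\C_0}\E(L_k-k\gamma-t)^+-\Big(\sqrt{t^2+k\Gamma^2/2}-t\Big)\Big|\leq r_k .
$$
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{L-EXT}, since $\bar\sigma\sqrt{2k}\leq r_k$. The upper bounds follow from Lemmas~\ref{L-RED} and~\ref{L-Z} and the inequality
$$
(L_k-k\gamma-t)^+\leq(L_k-k\gamma-Z)^++(Z-t)^+ .
$$
Replacing $k+1$ by $k$ in Lemma~\ref{L-Z} changes either bound by at most $\Gamma_*/\sqrt{8k}\leq\Gamma/\sqrt k$.
\end{proof}

The constant $c_0$ does not depend on $k$. Hence every limit point of $\sqrt k\,(\sup_{\C_0}\E L_k/k-\gamma)$ equals $\Gamma/\sqrt2$ within a relative error of $6(\bar\sigma/\Gamma)^{1/4}$. This error vanishes, for instance, when the $\sigma_v$ are comparable and the core grows. The exact coefficient for a fixed small network is not determined here.

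For equal means and $\sigma_v=\sigma$, the parameter $\Gamma$ lies between $\sigma\sqrt n$ and $\sigma n$. A tandem has $\Gamma=\Gamma_*=\sigma n$. A series of fork-join stages of widths $n_1,\ldots,n_m$, with consecutive stages completely connected, has $\Gamma=\sigma\sum_i\sqrt{n_i}$. For $n$ parallel nodes, $\Gamma=\sigma\sqrt n$ and $\Gamma_*=\sigma\sqrt{2n-1}$, so the two classes can have different leading constants.

Finally, $\Gamma$ tells how many customers a growing network needs in order to approach its cycle time.

\begin{corollary}
Fix $\mu,\sigma>0$, and let $\mu_v=\mu$ and $\sigma_v=\sigma$ in an acyclic network that may vary with $k$. Then, over either class, $\sup\E|L_k/k-\mu|\to0$ as $k\to\infty$ if and only if $\Gamma^2/k\to0$.
\end{corollary}

\begin{proof}
All paths are core paths, so $\Theta_k(0)\leq(1+\sqrt k)\Gamma$ and $p\leq\Gamma/\sigma$. Theorem~\ref{T-ALL} gives $\E|L_k-k\mu|\leq p\mu+32(1+\sqrt k)\Gamma$, which proves sufficiency. For large $k$, Lemma~\ref{L-EXT} gives $\sup_{\C_0}\E L_k/k-\mu\geq(\Gamma-2\sigma)/\sqrt{2k}$, which proves necessity.
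\end{proof}

\end{document}
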